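# Deep Convolutional Neural Networks Approximate Faster than Fully-Connected Networks in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou proved that downsampled deep convolutional neural networks realize every fully-connected ReLU network with at most eight times as many free parameters. He conjectured that on some function classes they approximate strictly faster. We prove this conjecture with a polynomial gap, in every fixed input dimension including dimension one, against fully-connected networks of all depths and widths. For each $\alpha>0$ there is a continuous ridge function which convolutional networks with $N$ free parameters approximate uniformly at the rate $N^{-\alpha}$, while fully-connected ReLU networks cannot do better than $N^{-2\alpha/3}$, up to a logarithmic factor. We also show that Zhou's representation theorem has no converse: a fully-connected network may need $N^{3/2-o(1)}$ parameters to approximate a convolutional one with $N$ parameters better than a constant does. A polynomial gap persists when the fully-connected network uses any continuous activation function definable in an o-minimal structure, such as the logistic function, tanh or GELU.

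Keywords: deep learning, convolutional neural networks, fully-connected networks, rates of approximation, lower bounds

## 1 Introduction and the Conjecture

Deep convolutional neural networks (DCNNs) replace the full matrices of classical networks by banded Toeplitz matrices. A basic question for their approximation theory is whether this structure buys accuracy. Zhou showed that DCNNs are universal [21] and that, with downsampling, they never lose more than a constant factor in the number of free parameters [22, Theorem 2]. In [22, Remark 2] he conjectured that there are function classes on which they are faster than fully-connected nets. This paper proves the conjecture for ridge functions, the functions in connection with which it was made.

A **fully-connected net** with activation function $\tau:\mathbb R\to\mathbb R$ and widths $n_0=d,n_1,\dots,n_\ell,n_{\ell+1}=1$ is given by $H^{(0)}(x)=x$ and

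$$H^{(j)}(x)=\tau\big(A_jH^{(j-1)}(x)-b_j\big)\quad(1\le j\le \ell),\qquad \Phi(x)=A_{\ell+1}H^{(\ell)}(x)-b_{\ell+1}. \tag{1.1}$$

Here $A_j$ is a full $n_j\times n_{j-1}$ matrix and $b_j\in\mathbb R^{n_j}$. The net has $\sum_{j=1}^{\ell+1}n_j(n_{j-1}+1)$ free parameters.

Our DCNNs are those of [22], with one channel, the ReLU $\sigma(u)=\max\{u,0\}$, and a fixed filter length $s\ge2$. A filter mask $w$ supported in $\{0,\dots,s\}$ acts on $\mathbb R^D$ by the $(D+s)\times D$ matrix $T^w=(w_{i-l})$. The downsampling operator is $\mathcal D_m(v)=(v_m,v_{2m},\dots)$.

**Definition 1.** *Let $J_0=0$ and $1<J_1<\dots<J_r=J$. A **downsampled DCNN** has layers $h^{(j)}:\mathbb R^d\to\mathbb R^{d_j}$, where $h^{(0)}(x)=x$ and $h^{(j)}$ is obtained by forming*

$$\sigma\big(T^{w^{(j)}}h^{(j-1)}-b^{(j)}\big) \tag{1.2}$$

*and then, if $j=J_i$, applying $\mathcal D_m$ with $m=d_{J_{i-1}}$. At layers without downsampling the bias satisfies*

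$$b^{(j)}_{s+1}=\dots=b^{(j)}_{d_{j-1}}. \tag{1.3}$$

*The output is $c\cdot h^{(J)}(x)$. We count $(3s+2)J+\sum_i d_{J_i}+d_J$ free parameters.*

This count includes all filter entries and all biases that can be chosen separately, whether or not they depend on the target function.

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. For $f\in C(\mathbb B)$, let $E^{\rm conv}_N(f)$ be the infimum of the uniform error over downsampled DCNNs with at most $N$ free parameters. Let $E^\tau_N(f)$ be the same infimum over the nets (1.1). In $E^\tau_N(f)$ the depth and all the widths may be chosen to suit $f$, and the weights are arbitrary real numbers.

The contributions of this paper are the following.

1. We construct ridge functions for which $E_N^{\rm conv}$ decays like $N^{-\alpha}$ while $E_N^\sigma$ decays no faster than $N^{-2\alpha/3-o(1)}$.

2. We show that converting a DCNN into a fully-connected ReLU net can raise the number of free parameters from $N$ to $N^{3/2-o(1)}$, even in dimension one and at constant accuracy.

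3. We extend both separations, with smaller exponents, to a large class of activation functions.

## 2 Main Results

Piecewise linear functions are understood to be continuous and to have finitely many pieces. In this section $c$ and $C$ are positive constants depending only on $s$ and, where it appears, on $\alpha$.

### 2.1 Faster rates for ridge functions

**Theorem 1.** *Let $\alpha>0$, and let $\tau$ be the ReLU or any other piecewise linear function. There is $g\in C[-1,1]$ such that, for every $d\ge1$ and every unit vector $\xi\in\mathbb R^d$, the ridge function $f(x)=g(\xi\cdot x)$ satisfies*

$$E_N^{\rm conv}(f)\le CN^{-\alpha}\qquad (N\ge Cd) \tag{2.1}$$

*and*

$$E_N^\tau(f)\ge c\,N^{-2\alpha/3}(\log N)^{-\alpha}\qquad (N\ge2). \tag{2.2}$$

**Remark 1.** By [22, Theorem 2], the class of functions with $E_N^\sigma(f)=O(N^{-\alpha})$ is contained in the class with $E_N^{\rm conv}(f)=O(N^{-\alpha})$. Theorem 1 shows that the inclusion is strict for every $\alpha$ and every $d$.

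### 2.2 Representing DCNNs by fully-connected nets

**Theorem 2.** *Let $\tau$ be piecewise linear and $N\ge2$. There is a piecewise linear $g:[-1,1]\to[0,1]$ such that, for every $d\ge1$ and every unit vector $\xi$, the function $f(x)=g(\xi\cdot x)$ is the output on $\mathbb B$ of a downsampled DCNN with at most $C(d+N)$ free parameters, while*

$$E_M^\tau(f)\ge\frac12\qquad\text{whenever}\qquad M\le c\Big(\frac N{\log N}\Big)^{3/2}. \tag{2.3}$$

The error $1/2$ is attained by a constant function.

**Remark 2.** A DCNN with $N$ free parameters has at most $N$ layers, each of width at most $d+N$. For fixed $d$ it is therefore a fully-connected ReLU net with $O(N^3)$ parameters. So for the ReLU the best exponent in (2.3) lies between $3/2$ and $3$. We do not determine it.

### 2.3 General activation functions

We call $\tau$ **tame** if it is continuous and definable in an o-minimal expansion of the real field [4]. Continuous piecewise polynomials with finitely many pieces are tame. So are the logistic function, tanh, softplus, ELU and swish [18], and GELU [14].

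**Theorem 3.** *Theorems 1 and 2 hold for every tame $\tau$, with (2.2) replaced by*

$$E_N^\tau(f)\ge c\,N^{-5\alpha/6}(\log N)^{-2\alpha} \tag{2.4}$$

*and the range in (2.3) replaced by $M\le cN^{6/5}/(\log N)^3$.*

Some assumption on $\tau$ is necessary. Maiorov and Pinkus [8] constructed a sigmoidal function for which nets of a fixed size are dense in the continuous functions.

### 2.4 Comparison and Discussion

The closest earlier result is that of Mao, Shi and Zhou [9]. For radial Lipschitz functions they obtained the rate $N^{-1/2}$ with a DCNN followed by a fully-connected layer, and the lower bound $N^{-1/(d-1)}$ for nets with one hidden layer. This is a separation for $d>3$, against shallow nets only.

Many other rates for convolutional networks are transferred from fully-connected nets by simulation [10, 19, 20, 22], and so do not show an advantage. The separations in [6, 17] concern the sample size needed by learning algorithms with certain symmetries, as $d$ grows. The papers [3, 7, 16] compare narrow fully-connected nets with other fully-connected nets, whereas our lower bounds cover all sequences of widths at once.

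Lower bounds for deep nets usually come from the VC dimension [2] or from counting linear pieces [15]. These measures do not suffice here, because fully-connected ReLU nets with $N$ parameters already reach VC dimension of order $N^2$ and exponentially many pieces. Our argument rests on a different weakness of full matrices: an $n\times n$ matrix costs $n^2$ parameters but passes on only $n$ numbers.

We construct a DCNN which crosses the level $1/2$ at exponentially many points. The locations of these points are sparse polynomials in a parameter vector $\theta$. A fully-connected net that reproduces the crossings may encode $\theta$ in its weights in any way. We show that, whatever the encoding, the $k$-th derivatives of its crossing points with respect to $\theta$ are governed by polynomials of degree $O(k)$ in few variables. A dimension count then gives the lower bound.

Counting the dimension of a space of products is an idea of Shoup and Smolensky [12], and its use against polynomial maps of low degree follows Raz [11]. The normal form in Lemma 1 is classical in the theory of quivers [1]. The digit encoding in Section 4.2 goes back to Siegelmann and Sontag [13]. The factorization of filters and the extraction of $\xi\cdot x$ are due to Zhou [21, 22].

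The results have three limitations. The lower bounds count all entries of the full matrices, as [22] does, and are not bounds on the number of nonzero weights. The error is measured in the uniform norm. The function $g$ in Theorem 1 is not claimed to be smooth, although Remark 3 gives a Lipschitz version of the separation.

## 3 Analysis of Full Matrices in Fully-Connected Nets

In this section $\tau$ is tame and all nets have input dimension one. Fix an integer $k\ge2$ and put

$$q=2^k,\qquad \Delta=\lfloor q/k\rfloor,\qquad \Theta=(0,1)^{kq}.$$

The coordinates of $\theta\in\Theta$ are $\theta_{j,i}$ with $1\le j\le k$ and $1\le i\le q$. For $I=(i_1,\dots,i_k)\in\{1,\dots,q\}^k$ write

$$\theta^I=\prod_{j=1}^k\theta_{j,i_j},\qquad \partial_I=\prod_{j=1}^k\frac{\partial}{\partial\theta_{j,i_j}}.$$

Let $\mathcal S$ be the family of all $\Delta$-element subsets of $\{1,\dots,q\}^k$, and put

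$$y_S(\theta)=\sum_{I\in S}\theta^I,\qquad S\in\mathcal S. \tag{3.1}$$

Then $\partial_Iy_S$ equals $1$ if $I\in S$ and $0$ otherwise. Finally, put

$$(\gamma,\kappa)=\begin{cases}(2,1),&\text{if $\tau$ is piecewise linear},\\ (5,k),&\text{otherwise},\end{cases}\qquad N_k=\frac{q^{1+1/\gamma}}{24\kappa}. \tag{3.2}$$

### 3.1 Products of full matrices

Let $E_j$ be the $n_j\times n_{j-1}$ matrix with ones on the main diagonal and zeros elsewhere. The following lemma is proved in the appendix.

**Lemma 1.** *As $Q_0,\dots,Q_\ell$ range over the invertible matrices of orders $n_0,\dots,n_\ell$, the tuples $(Q_jE_jQ_{j-1}^{-1})_{j=1}^\ell$ cover a nonempty open subset of $\prod_{j=1}^\ell\mathbb R^{n_j\times n_{j-1}}$.*

If $B_j=Q_jE_jQ_{j-1}^{-1}$ for all $j$, then for $l>j$ and any $n_j\times n_j$ matrix $D$,

$$(B_l\cdots B_{j+1}D)_{i,i'}=\sum_{t\le\min\{n_j,\dots,n_l\}}(Q_l)_{i,t}\,(Q_j^{-1}D)_{t,i'}. \tag{3.3}$$

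Thus a product of any length becomes a quadratic expression. It involves at most the first $n_{l-1}$ columns of $Q_l$ and the first $n_{j+1}$ rows of $Q_j^{-1}D$.

### 3.2 Derivatives of zeros

Let $\Gamma$ be a finite set outside which $\tau$ is $C^k$. If $\tau$ is piecewise linear, take its breakpoints. We define all derivatives of $\tau$ to be $0$ on $\Gamma$. The **formal slope** of a net at an input is the number

$$A_{\ell+1}D_\ell A_\ell\cdots D_1A_1,$$

where $D_j$ is the diagonal matrix of the values of $\tau'$ at the preactivations $A_jH^{(j-1)}-b_j$.

**Lemma 2.** *Let $\Phi_\theta$ be a net of fixed architecture with $N$ free parameters, all of which are $C^k$ functions of $\theta$ near $\theta^*$. Suppose that for each $S\in\mathcal S$ there is a $C^k$ function $\zeta_S$ near $\theta^*$ such that:*

*(i) $\Phi_\theta(\zeta_S(\theta))=0$ for all $\theta$ near $\theta^*$;*

*(ii) each preactivation of $\Phi_\theta$ at the input $\zeta_S(\theta)$ either equals a fixed point of $\Gamma$ for all $\theta$ near $\theta^*$, or stays outside $\Gamma$;*

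*(iii) the formal slope of $\Phi_{\theta^*}$ at $\zeta_S(\theta^*)$ is nonzero.*

*Then the matrix $\mathbf M=\big(\prod_{I\in S'}\partial_I\zeta_S(\theta^*)\big)_{S,S'\in\mathcal S}$ satisfies*

$$\operatorname{rank}\mathbf M\le\binom{6\kappa N+\gamma k\Delta}{\gamma k\Delta}. \tag{3.4}$$

*Proof.* We work with Taylor expansions at $\theta^*$, truncated after order $k$. A bar denotes the value at $\theta^*$.

*Step 1: a recursion.* Fix $S$. Let $h_j(\theta)$ be the $j$-th layer at the input $h_0=\zeta_S(\theta)$. We regard the output as layer $\ell+1$ with the identity as activation, so $h_{\ell+1}=0$. Put $\eta_j=h_j-\bar h_j$ and

$$\psi_{j,1}=(A_j-\bar A_j)(\bar h_{j-1}+\eta_{j-1})-(b_j-\bar b_j),\qquad \mu_j=\bar A_j\eta_{j-1}+\psi_{j,1}. \tag{3.5}$$

Then $\mu_j$ is the increment of the preactivation of layer $j$. For $2\le r\le\kappa$ let $\psi_{j,r}=\mu_j^r$, the componentwise power.

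Let $D_{j,r}$ be the diagonal matrix of the $r$-th Taylor coefficients of the activations in layer $j$. By (ii), $\eta_j=\sum_{r=1}^\kappa D_{j,r}\mu_j^r$. With $B_j=D_{j,1}\bar A_j$ this reads

$$\eta_j=B_j\eta_{j-1}+\sum_{r=1}^\kappa D_{j,r}\psi_{j,r}.$$

Put $U_l=B_l\cdots B_1$ and $G_{l,j,r}=B_l\cdots B_{j+1}D_{j,r}$, where $G_{j,j,r}=D_{j,r}$. Iterating gives

$$\eta_l=U_l\eta_0+\sum_{j=1}^l\sum_{r=1}^\kappa G_{l,j,r}\psi_{j,r}. \tag{3.6}$$

For $l=\ell+1$ the left side vanishes, and $U_{\ell+1}\ne0$ by (iii). With the row vectors $\Lambda_{j,r}=-G_{\ell+1,j,r}/U_{\ell+1}$ we obtain

$$\eta_0=\sum_{j=1}^{\ell+1}\sum_{r=1}^\kappa\Lambda_{j,r}\psi_{j,r}. \tag{3.7}$$

The series $A_j-\bar A_j$ and $\mu_j$ have no constant terms. Hence the coefficients of order $p$ of $\psi_{j,r}$ involve only coefficients of $\eta_{j-1}$ of order less than $p$. It follows that (3.5), (3.7) and (3.6) for $l\le\ell$ determine all coefficients recursively, as polynomials in the entries of

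$$\bar h_j,\qquad U_l,\qquad \Lambda_{j,r},\qquad G_{l,j,r}\quad(l\le\ell).$$

These polynomials depend on the Taylor coefficients of the $A_j$ and $b_j$, but not on $S$.

*Step 2: degrees.* Assign degree $1$ to the entries of $\bar h_j,U_l,\Lambda_{j,r}$ and degree $2$ to those of $G_{l,j,r}$. We claim that the coefficients of order $p\ge1$ have degree at most

$$\gamma(p-1)+1\ \text{ for }\psi_{j,r},\qquad \gamma(p-1)+2\ \text{ for }\eta_0,\qquad \gamma(p-1)+3\ \text{ for }\eta_l\text{ and }\mu_j. \tag{3.8}$$

For a given $p$, the last two bounds follow from the first by (3.7), (3.6) and (3.5). We prove the first by induction on $p$. It is clear for $p=1$. For $p\ge2$, a coefficient of $\psi_{j,1}$ has degree at most

$$\gamma(p-2)+3\le\gamma(p-1)+1.$$

The terms with $r\ge2$ occur only when $\gamma=5$. Their coefficients are sums of products of $r$ coefficients of $\mu_j$, whose orders $p_1,\dots,p_r\ge1$ add up to $p$. Such a product has degree at most

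$$\sum_{i=1}^r(5p_i-2)\le5p-4=\gamma(p-1)+1.$$

This proves (3.8).

The derivative $\partial_I\zeta_S(\theta^*)$ is a coefficient of order $k$ of $\eta_0$, so it has degree at most $\gamma k$. Therefore $\mathbf M_{S,S'}$ is the value, at the data belonging to $S$, of a polynomial $F_{S'}$ of degree at most $\gamma k\Delta$.

*Step 3: counting.* Regard the entries of $\bar h_j,U_l,\Lambda_{j,r},B_j$ and the diagonal entries of $D_{j,r}$ as independent variables, and express $G_{l,j,r}$ by its defining product. The rank of $\mathbf M$ is at most the dimension of the span of the resulting polynomials $F_{S'}$.

Now substitute $B_j=Q_jE_jQ_{j-1}^{-1}$. A polynomial that vanishes on a nonempty open set is zero, so by Lemma 1 the substitution preserves this dimension. By (3.3), each $F_{S'}$ becomes a polynomial of ordinary degree at most $\gamma k\Delta$ in the following quantities:

- the entries of $\bar h_j$, the entries of $U_l$, and the $(Q_l)_{i,t}$ with $t\le n_{l-1}$;
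- for each $r\le\kappa$, the entries of $\Lambda_{j,r}$, the diagonal entries of $D_{j,r}$, and the $(Q_j^{-1}D_{j,r})_{t,i}$ with $t\le n_{j+1}$.

Taken over all layers, each of these $3+3\kappa$ families has at most $N$ members. So there are at most $6\kappa N$ quantities, and counting monomials gives (3.4). □

### 3.3 Prescribing level crossings

We use three standard facts about o-minimal expansions of the real field [4, 5].

(O1) A definable subset of $\mathbb R$ is a finite union of points and intervals. In a definable family, their number is uniformly bounded.

(O2) Every definable family of nonempty sets has a definable choice function.

(O3) The boundary of a definable set has measure zero. A definable function on $\Theta$ is $C^k$ on an open subset of full measure.

The next lemma is proved in the appendix. A partial derivative is set to $0$ where it does not exist, which keeps it definable.

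**Lemma 3.** *Let $r(\theta,\epsilon)$ be definable on $\Theta\times(0,\epsilon_0]$. If $r(\cdot,\epsilon)\to0$ in measure as $\epsilon\to0$, then so does each of its first partial derivatives with respect to $\theta$.*

**Proposition 1.** *There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, $\delta>0$ and $v_S\in\mathbb R$ for $S\in\mathcal S$, and put*

$$z_S(\theta)=v_S+\delta\,(1+y_S(\theta)). \tag{3.9}$$

*Then there are $\theta\in\Theta$ and $\epsilon\in(0,\delta/2]$ such that no net $\Phi$ with at most $N_k$ free parameters satisfies*

$$\Phi(z_S(\theta)-\epsilon)<\tfrac12<\Phi(z_S(\theta)+\epsilon)\qquad\text{for all }S\in\mathcal S. \tag{3.10}$$

*Proof.* Suppose that such a net exists for every pair $(\theta,\epsilon)$.

We first produce zeros with nonzero formal slope. Fix one of these nets. By (O1), outside a finite set of inputs each preactivation is locally either constant or outside $\Gamma$. At such inputs the chain rule shows that $\Phi'$ equals the formal slope. By (O1) again, the formal slope vanishes on a finite union of points and intervals, and $\Phi$ is constant on each of these intervals. So only finitely many values are taken at inputs of zero formal slope.

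Choose any other value strictly between $\max_S\Phi(z_S-\epsilon)$ and $\min_S\Phi(z_S+\epsilon)$, and subtract it by changing the output bias. By the intermediate value theorem, the new net has zeros $\zeta_S$ of nonzero formal slope with

$$|\zeta_S-z_S(\theta)|<\epsilon\qquad(S\in\mathcal S). \tag{3.11}$$

There are finitely many architectures with at most $N_k$ parameters, and the properties just obtained are definable. By (O2) we may choose the architecture, the parameters and the $\zeta_S$ as definable functions of $(\theta,\epsilon)$. By (O3), for each $\epsilon$ and almost every $\theta^*$, the architecture is constant near $\theta^*$ and all hypotheses of Lemma 2 hold.

By (3.11) and $k$ applications of Lemma 3, each $\partial_I(\zeta_S-z_S)$ tends to $0$ in measure as $\epsilon\to0$. There are finitely many pairs $(I,S)$. We can therefore choose $\epsilon$ and a point $\theta^*$ to which Lemma 2 applies so that all the numbers $\delta^{-1}\partial_I\zeta_S(\theta^*)$ are as close as we wish to $\partial_Iy_S$.

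The members of $\mathcal S$ have equal size, so $\prod_{I\in S'}\partial_Iy_S$ is $1$ if $S=S'$ and $0$ otherwise. Thus $\delta^{-\Delta}\mathbf M$ can be made close enough to the identity to be invertible. Since $\Delta\le2^k$,

$$\operatorname{rank}\mathbf M=\binom{q^k}{\Delta}\ge\Big(\frac{q^k}\Delta\Big)^\Delta\ge\Big(\frac q2\Big)^{k\Delta}.$$

Put $n=\gamma k\Delta$, and note that $n\ge q$ because $k\Delta\ge q/2$. From (3.4) and the inequality $\binom{V+n}{n}\le(e(1+V/n))^n$ we get

$$\Big(\frac q2\Big)^{1/\gamma}\le e\Big(1+\frac{6\kappa N_k}{n}\Big)\le e\Big(1+\frac{q^{1/\gamma}}4\Big).$$

As $2^{-1/\gamma}\ge2^{-1/2}>e/4$, this fails for all $k$ beyond an absolute constant. □

## 4 Constructing DCNNs and Proving Theorems

We now show that DCNNs produce the crossings (3.10) with only $O(kq)$ free parameters.

### 4.1 Running an array of cells by convolutions

Consider cells indexed by $a\in\mathbb Z$, each holding $R$ registers. The states $X_t(a)\in\mathbb R^R$ start from $X_0(0)=(\xi\cdot x+1,1,0,\dots,0)$ and $X_0(a)=0$ for $a\ne0$. They evolve by **steps**

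$$X_{t+1}(a)=\sigma\big(M_tX_t(a)+M_t'X_t(a-1)+\beta_t\big),\qquad 0\le t<T, \tag{4.1}$$

with arbitrary matrices $M_t,M'_t$ and vectors $\beta_t$. All states are bounded, uniformly in $a$, $t\le T$ and $x\in\mathbb B$.

**Lemma 4.** *For $0\le a\le T$, each entry of $X_T(a)$ is the output on $\mathbb B$ of a downsampled DCNN with at most $C(d+T)$ free parameters, where $C$ depends only on $s$ and $R$.*

*Proof.* We first work with sequences $Z$ on all of $\mathbb Z$, uniformly bounded in $x\in\mathbb B$, and with layers $Z\mapsto\sigma(w*Z-\beta)$ having scalar biases. We need two observations.

(a) A map $Z\mapsto\sigma(W*Z-\beta)$, with $W$ supported in $\{0,\dots,L\}$ and $L\ge1$, takes at most $L$ such layers of filter length $s$. Indeed, by [22, Lemma 2], $W$ is a convolution of at most $\lceil L/(s-1)\rceil$ masks supported in $\{0,\dots,s\}$. In all but the last layer we add a constant so large that $\sigma$ acts as the identity. Convolutions map constants to constants, so the last bias removes what was added.

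(b) Suppose that the initial sequence depends on $x$ only at positions $1,\dots,D$. Then the $j$-th sequence does so only at positions $1,\dots,D+js$, and the restrictions to these windows are layers of the form (1.2) satisfying (1.3). Indeed, entries outside the previous window are constants. They contribute only to the first $s$ and last $s$ positions of the new window, where they can be absorbed into the bias.

*The first block.* Extend $x$ by zeros, take $W_i=\xi_{d-i}$ for $0\le i<d$, and take $\beta=-1$. Realize this map by (a) and (b), and append identity layers to reach $J_1=d+1$. Downsampling with $\mathcal D_d$ gives

$$h^{(J_1)}(x)=(\xi\cdot x+1,1,\dots,1)\in\mathbb R^m,\qquad 3\le m\le2s+1.$$

We may assume $R\ge2s+1$ by adding unused registers. We take this vector, padded by zeros, as the state of cell $0$. One preliminary step erases the surplus ones.

*Encoding the states.* Number the registers $0,\dots,R-1$ and put $P=(R+1)^2$. For $0\le l\le R$, use the offsets $i_l=l$ at even times and $i_l=(R+1)l$ at odd times. With a large constant $K$, encode $X_t$ by

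$$Z_{1+P(a+t)+i_l}=\begin{cases}X_t(a)_l,&l<R,\\ K,&l=R,\end{cases} \tag{4.2}$$

and put zeros at all other positions. We call the entries $K$ markers. At time $0$ this sequence agrees with $h^{(J_1)}$ on positions $1,\dots,m$ and is independent of $x$ elsewhere, so (b) applies.

*One step.* Let $i_l$ be the current offsets and $o_l$ the next ones. The $P$ differences $o_l-i_{l'}$ are distinct modulo $P$. Let $\rho-1$ be the sum of the absolute values of the entries of $M_t$ and $M'_t$. For $l,l'<R$ define

$$W_{P+o_l-i_{l'}}=(M_t)_{l,l'},\qquad W_{2P+o_l-i_{l'}}=(M'_t)_{l,l'},$$

$$W_{P+o_l-i_R}=\rho+(\beta_t)_l/K,\qquad W_{P+o_R-i_R}=\rho+1.$$

Let all other entries vanish. Then $W$ is supported in $\{0,\dots,3P\}$.

Consider $W*Z-K\rho$ at position $1+P(a+t+1)+o_l$. Since the differences are distinct modulo $P$, it equals the $l$-th preactivation in (4.1) if $l<R$, and it equals $K$ if $l=R$.

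At any other position the markers meet only entries of $M_t$ and $M'_t$, and contribute at most $K(\rho-1)$. The registers contribute an amount that stays bounded as $K\to\infty$. So the value there is negative, provided that $K$ is large enough. One $K$ serves for all the finitely many steps.

Hence $\sigma(W*Z-K\rho)$ encodes $X_{t+1}$, and by (a) it takes at most $3P$ layers.

*The output.* The desired entry has a positive position of size $O(T+1)$. Append identity layers, if necessary, until the window contains it. Then append at most $m-1$ unit shifts to make its position divisible by $m$. It now survives the final downsampling $\mathcal D_m$, and the coefficient vector $c$ selects it. The depth and the final width are $O(d+T)$. □

### 4.2 Realizing the level crossings by DCNNs

**Proposition 2.** *Let $\tau$ be tame. There are piecewise linear functions $g_k:[-1,1]\to[0,1]$, $k\ge k_0$, with $g_k=0$ outside $(2^{-k},2^{1-k})$, such that the following hold.*

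*(i) For $L\ge k_0$, numbers $\lambda_k\ge0$ and a unit vector $\xi\in\mathbb R^d$, the function $\sum_{k=k_0}^L\lambda_kg_k(\xi\cdot x)$ is the output on $\mathbb B$ of a downsampled DCNN with at most $C_1(d+L2^L)$ free parameters. Here $C_1$ depends only on $s$.*

*(ii) Every univariate net (1.1) with at most $N_k$ free parameters has uniform distance at least $1/2$ from $g_k$ on $[2^{-k},2^{1-k}]$.*

*Proof.* Fix $k$ and use the notation of Section 3.

*Encoding the sets $S$.* List the elements of $S\in\mathcal S$ as $I_1,\dots,I_\Delta$. Write down the first coordinates of $I_1,\dots,I_\Delta$, then their second coordinates, and so on. Record each coordinate $i$ by the $k$ binary digits of $i-1$. This gives digits $\omega_1,\dots,\omega_\nu$ with $\nu=k^2\Delta$. Put

$$v_S=\sum_{l=1}^\nu2\omega_l3^{-l},\qquad \delta=\frac{3^{-\nu}}{\Delta+2},$$

and take $\theta$ and $\epsilon$ from Proposition 1. Since $0<y_S<\Delta$ and $\epsilon\le\delta/2$,

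$$z_S\pm\epsilon\in[v_S,v_S+3^{-\nu}]\cap[\epsilon,1-\epsilon]. \tag{4.3}$$

Let $\chi(t)=\sigma(t)-\sigma(t-1)$. The digit operation is

$$\omega\leftarrow\chi(3t-1),\qquad t\leftarrow3t-2\omega. \tag{4.4}$$

It gives $\omega=0$ on $[0,1/3]$ and $\omega=1$ on $[2/3,1]$. So if we start from $t=v\in[v_S,v_S+3^{-\nu}]$, then $\nu$ repetitions produce the digits $\omega_1,\dots,\omega_\nu$ and leave $t=3^\nu(v-v_S)$.

*The program.* Each cell holds a fixed number of real variables, each stored as its positive and negative parts. Every instruction below is carried out in all cells at once. It applies a ReLU net of absolutely bounded size to the variables of a cell and its left neighbour. It therefore takes $O(1)$ steps (4.1), with $R$ an absolute constant.

A variable $e$ equals $1$ in one cell, called the head, and $0$ in all others. The head holds $u=\xi\cdot x$ and a running total, initially $0$. These are obtained from $X_0$ in one instruction. The program for $g_k$ is as follows.

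1. Set $v\leftarrow2^ku-1$, $t\leftarrow v$ and $p\leftarrow1$.

2. For $j=1,\dots,k$, do (a) and then (b).

   (a) Set $i\leftarrow0$. Repeat the following $\Delta$ times. Apply (4.4) $k$ times, accumulating the digits into a binary number, and let $\iota$ be this number plus one. Then set
   $$i(a)\leftarrow i(a-1)+\min\{\iota(a),\,q\,e(a)\}.$$

   (b) Set $p'\leftarrow0$. For $l=1,\dots,q$, set
   $$p'\leftarrow p'+\theta_{j,l}\,\sigma(p-|i-l|).$$
   Then set $p\leftarrow p'$.

3. Set $y\leftarrow p$. Repeat $\Delta-1$ times: shift $e,u,v,t,y$ and the total one cell to the right, and then add $p$ to $y$.

4. Add to the total $\lambda_k$ times
$$\min\Big\{\chi\Big(\frac{3^{-\nu}t-\delta(1+y)+\epsilon}{2\epsilon}\Big),\ \chi\Big(\frac v\epsilon\Big),\ \chi\Big(\frac{1-v}\epsilon\Big)\Big\}. \tag{4.5}$$

Define $g_k(u)$ as the value of (4.5) in the head. All digits lie in $[0,1]$, so $1\le\iota\le q$ in every cell. The minimum in 2(a) is therefore $\iota$ in the head and $0$ elsewhere. Hence $g_k$ depends only on the value of $u$ in the head. It is piecewise linear, takes values in $[0,1]$, and vanishes unless $0<v<1$.

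The program has $O(k(k\Delta+q))=O(k2^k)$ instructions. Running the programs for $k=k_0,\dots,L$ one after another takes $O(L2^L)$ steps. It leaves the nonnegative number $\sum_k\lambda_kg_k(u)$ in a register of the head. So Lemma 4 gives (i).

*The values at the crossings.* Let $v\in[v_S,v_S+3^{-\nu}]$, and let the head start in cell $a_0$. After 2(a), the variable $i$ in cell $a_0+\Delta-r$ is the $j$-th coordinate of $I_r$, for $1\le r\le\Delta$. In all other cells $i=0$.

Since $0\le p\le1$ and $i$ is an integer, $\sigma(p-|i-l|)$ equals $p$ if $i=l$ and $0$ otherwise. So 2(b) multiplies $p$ by $\theta_{j,i}$ in these $\Delta$ cells and sets it to $0$ in the others. After $k$ rounds the cells hold the monomials $\theta^{I_r}$, and instruction 3 gives $y=y_S(\theta)$.

The first entry of the minimum (4.5) is then $\chi\big((v-z_S+\epsilon)/(2\epsilon)\big)$. By (4.3), the minimum equals $0$ at $v=z_S-\epsilon$ and $1$ at $v=z_S+\epsilon$.

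If a net $\Phi$ violated (ii), then $v\mapsto\Phi(2^{-k}(1+v))$ would be a net of the same size satisfying (3.10). This contradicts the choice of $\theta$ and $\epsilon$. □

### 4.3 Proofs of the main results

Restricting a net (1.1) to the line $u\mapsto u\xi$ gives a univariate net with no more free parameters. Multiplying its output by a constant does not change their number. So Proposition 2(ii) applies to multiples of $g_k(\xi\cdot x)$ in every dimension.

*Proof of Theorem 1.* Take

$$\lambda_k=(k2^k)^{-\alpha},\qquad g=\sum_{k\ge k_0}\lambda_kg_k.$$

At most one term is nonzero at each point and $\lambda_k\to0$. Hence the series converges uniformly and $g$ is continuous.

Let $N\ge Cd$ with $C$ large, and let $L\ge k_0$ be the largest integer with $C_1L2^L\le N/2$. By Proposition 2(i), the sum up to $L$ is realized with at most $N$ free parameters. Therefore

$$E_N^{\rm conv}(f)\le\lambda_{L+1}\le(2C_1/N)^\alpha,$$

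which gives (2.1).

Now let $N\ge2$, and let $k\ge k_0$ be the least integer with $N_k\ge N$. On $[2^{-k},2^{1-k}]$ we have $g=\lambda_kg_k$, so Proposition 2(ii) gives

$$E_N^\tau(f)\ge\tfrac12(k2^k)^{-\alpha}. \tag{4.6}$$

Here $N_k=2^{3k/2}/24$, so $k2^k=O(N^{2/3}\log N)$. This proves (2.2). □

*Proof of Theorem 2.* Let $k\ge k_0$ be the least integer with $k2^k\ge N$, and take $g=g_k$. Then $k2^k=O(N)$ and $k=O(\log N)$. Proposition 2(i) gives the DCNN. Proposition 2(ii) gives (2.3), because $N_k\ge(N/k)^{3/2}/24$. □

*Proof of Theorem 3.* Repeat the two proofs with $N_k=2^{6k/5}/(24k)$. In the first we now have $k=O(\log N)$ and $2^k=O((N\log N)^{5/6})$. Thus $k2^k=O(N^{5/6}\log^2N)$, and (4.6) gives (2.4). In the second,

$$N_k\ge\frac{N^{6/5}}{24k^{11/5}}\ge\frac{cN^{6/5}}{(\log N)^3}.$$

This proves the theorem. □

**Remark 3.** The gap in the number of parameters also occurs for a Lipschitz function. Choose $\lambda_k>0$ so that $\lambda_{k+1}\le\lambda_k/2$ and each $\lambda_kg_k$ is $1$-Lipschitz. Then $g=\sum_k\lambda_kg_k$ is $1$-Lipschitz. For a small accuracy $\varepsilon$, let $k$ be the largest index with $\lambda_k>2\varepsilon$. Truncating after $k+1$ shows that a DCNN reaches this accuracy with $O(d+k2^k)$ free parameters. A fully-connected net needs more than $N_k$.

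## Appendix

*Proof of Lemma 1.* It suffices to show that the differential of $(Q_j)\mapsto(Q_jE_jQ_{j-1}^{-1})$ at the identity matrices is surjective. So we must solve

$$X_jE_j-E_jX_{j-1}=Y_j,\qquad 1\le j\le\ell,$$

for arbitrary matrices $Y_j$. Set $(X_j)_{i,t}=0$ if $i>n_j$ or $t>n_j$. The equations become

$$(X_j)_{i,t}-(X_{j-1})_{i,t}=(Y_j)_{i,t},\qquad i\le n_j,\ t\le n_{j-1}.$$

They decouple over the pairs $(i,t)$. If $i\ge t$, then $t\le i\le n_j$, so $(X_j)_{i,t}$ is an available unknown whenever the $j$-th equation is present. We solve for it in increasing order of $j$. If $i<t$, then $i<t\le n_{j-1}$, so $(X_{j-1})_{i,t}$ is available. We solve for it in decreasing order of $j$. □

*Proof of Lemma 3.* Let $\partial$ be the derivative with respect to one coordinate of $\theta$. For $a,b>0$ consider the two sets

$$\{\theta\in\Theta:\ |r(\theta,\epsilon)|<a,\ \pm\partial r(\theta,\epsilon)>b\}.$$

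By (O1), each meets every line parallel to that coordinate axis in at most $L$ points and intervals, where $L$ is independent of the line and of $a,b,\epsilon$. By the mean value theorem each interval has length at most $2a/b$. Fubini's theorem gives

$$\operatorname{meas}\{|\partial r(\cdot,\epsilon)|>b\}\le\operatorname{meas}\{|r(\cdot,\epsilon)|\ge a\}+\frac{4La}b.$$

Let $\epsilon\to0$ and then $a\to0$. □
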